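# Routing Two Commodities Through a Strongly Connected Graph: A Threshold at Half the Total Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of commodities with total supply Δ can be routed through a strongly connected graph in linear time if no capacity is below Δ, by a theorem of Erlebach and Hagerup. We ask how far the capacities can be lowered. For two source–sink pairs with one unit of supply each and a fixed uniform rational capacity C, the threshold is Δ/2. Linear time suffices for every C > Δ/2, whereas for every C < Δ/2 solving linear inequalities reduces to the routing problem in linear time. If many sources and sinks are allowed, then already with capacities (1 − ε)Δ one commodity is as hard as the general feasible-flow problem, and three commodities are as hard as linear programming.

**Key Words.** Network flow, Feasible-flow problem, Two-commodity flow, Strongly connected graph, Linear programming, Lower bound.

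## 1. Introduction

A *network* with q commodities consists of a directed graph (V, E), a positive *capacity* c(e) for each edge e, and *import* functions b₁, …, b_q: V → ℝ, each summing to zero. A *flow* is a tuple of nonnegative real functions f₁, …, f_q on E with two properties. At every vertex v, the outflow of fᵢ minus its inflow is bᵢ(v), and on every edge e we have Σᵢ fᵢ(e) ≤ c(e). The *feasible-flow problem* asks for a flow or a report that none exists. We write

$$\Delta_i=\sum_{v\in V}\max\{b_i(v),0\},\qquad \Delta=\sum_{i=1}^q\Delta_i,\qquad C=\min_{e\in E}c(e).$$

Parallel edges are allowed; they can be removed by subdivision.

Suppose that the graph is strongly connected. For q = 1, Goldberg and Rao [8] found a flow in linear time when C ≥ 2Δ. Erlebach and Hagerup [5] weakened the condition to C ≥ Δ, and Haeupler and Tarjan [9] gave a simpler algorithm under the same condition. Treating the commodities one at a time extends this to every fixed q. When C < Δ a flow need not exist, but one might hope that the problem stays easy while Δ/C is a small constant.

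Without a bound on Δ/C, two-commodity flow is as hard as linear programming. Itai [10] proved this with a polynomial reduction, and Ding, Kyng, and Zhang [4] with a nearly linear one. Neither reduction keeps Δ/C bounded. We show that any fixed rational ratio above 2 is enough, even if the input is just a graph with four marked vertices, and that for such inputs every fixed rational ratio below 2 allows linear time.

The *length* of a system of linear inequalities with integer coefficients is the total number of bits in its nonzero coefficients and right-hand sides. We assume that it has no zero rows or columns.

**THEOREM 1.** *Fix a rational number C > 0. Consider strongly connected networks with two commodities in which every edge has capacity C and each commodity sends one unit from a single source to a single sink, so that Δ = 2.*

(a) *If C > 1, the feasible-flow problem for these networks can be solved in O(|V| + |E|) time.*

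(b) *If C < 1, every system of linear inequalities of length L can be transformed in O(L) time into such a network, with O(L) edges, that admits a flow if and only if the system is solvable. A linear map, produced along with the network, takes every flow to a solution.*

(c) *If C < 1, then for every N some such network with O(N) edges admits a flow and has an edge e with 0 < f₁(e) < 2⁻ᴺ in every flow.*

The implied constants depend on C. Part (a) follows from a more general result, which needs neither strong connectivity nor uniform capacities.

**THEOREM 2.** *Consider networks with two commodities, any number of sources and sinks, and C ≥ Δ/2. If the capacities and imports are integers and a flow exists, then a half-integral flow exists. If C ≥ (1/2 + ε)Δ with ε > 0, the feasible-flow problem reduces to at most 3 + 1/(2ε) single-commodity minimum-cost flow problems, each with at most 2|E| edges and with costs 0 and 1.*

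The factor of two gained here is special to two commodities.

**THEOREM 3.** *Fix ε with 0 < ε < 1, and consider strongly connected networks with any number of sources and sinks in which all edges have the same capacity C ≥ (1 − ε)Δ.*

(a) *The general single-commodity feasible-flow problem reduces in linear time to the problem for such networks with one commodity.*

(b) *Solving linear inequalities reduces in linear time to the problem for such networks with three commodities.*

Thus the capacity bound of [5] cannot be lowered by any constant factor without yielding a linear-time algorithm for all single-commodity networks. Our lower bounds on time are reductions of this kind, and they concern exact solutions. The contrast between half-integrality and Theorem 1(c) is unconditional. We leave open whether linear time is possible at C = 1 in Theorem 1.

Our main reduction sends the two commodities in opposite directions and uses saturated edges to keep them on their routes, an idea that goes back to Fortune, Hopcroft, and Wyllie [6]. The main new ingredient is a gadget in which a small excess of supply over capacity accumulates until it leaves a prescribed tiny amount of room. The alternation behind Theorem 2 extends a procedure of Bentert et al. [3, Lemma 3.4] for four paths from two sources with congestion two. Demands that serve only to use up capacity, as in our proof of Theorem 3, also occur in Amiri et al. [2].

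## 2. The Reduction

This section establishes parts (b) and (c) of Theorem 1. We scale all capacities to 1, so that each commodity has supply 1/C > 1, and we call the commodities *red* and *blue*. We first treat a red supply of 1 + 1/Q, for an integer Q ≥ 1, and a blue supply of 1. Afterwards we pass to the prescribed supplies.

An *instance* is a directed graph with unit capacities and four distinct terminals s₁, t₁, s₂, t₂. A *(d₁, d₂)-flow* sends d₁ red units from s₁ to t₁ and d₂ blue units from s₂ to t₂. An instance is *tidy* if no edge enters s₁ or s₂, no edge leaves t₁ or t₂, and every vertex lies on a walk from s₁ to t₁ or from s₂ to t₂. A flow *dominates* a flow in a subgraph if it is at least as large in each color on each edge of the subgraph.

A *plain system* has variables ranging over [0, 1] and equations of the forms x = 1 and x + y = z, where x, y, z need not be distinct. Normal forms of this kind are standard [4], [10].

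**LEMMA 1.** *A system of linear inequalities of length L can be transformed in O(L) time into a plain system that is solvable if and only if the given system is. A linear map takes solutions of the plain system to solutions of the given one.*

PROOF. Write each variable as a difference of nonnegative variables and add slack variables. This gives a system of equations of length L′ = O(L) in nonnegative variables. Every subdeterminant of its augmented matrix is at most 2^{L′} in absolute value. Hence, if the system is solvable, it has a basic solution with entries at most 2^{L′}.

Regard the constants as multiples of a variable x₀ = 1, and move negative terms to the other side. Each side can be evaluated by doubling and adding, with O(L) equations x + y = z in all. The equation o + o = o defines a zero variable, and x + o = z then equates two sides. For the basic solution, all values are at most 2^{2L′}.

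Now divide all variables by 2^{2L′} and restrict them to [0, 1]. The new value of x₀ is obtained from a variable equal to 1 by 2L′ halving equations. □

We describe instances by *programs*. A program acts on *lanes*, each holding an amount in [0, 1]. We use the same letter for a lane and its amount. The program starts with a nonempty set of lanes and executes instructions of two kinds.

- A *mix* replaces a nonempty set of current lanes by a nonempty set of new lanes with the same sum.
- A *test* of two distinct current lanes p and r requires p + r ≤ 1 and leaves both lanes in place.

A *run* is an assignment of amounts to all lanes that obeys all instructions. Its *total* is the sum of the initial lanes. The *size* of a program is its number of lanes plus its number of tests.

A program with tests numbered 1, …, T in order yields a tidy instance H of proportional size, as follows. Create a vertex for every mix and two new, vertex-disjoint *test edges* for every test, one for each tested lane. Represent each lane by a path that starts at the mix creating it, passes through its test edges in order, and ends at the mix consuming it. Initial lanes start at s₁, and lanes that are never consumed end at t₁.

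Next add *barriers* (uᵢ, vᵢ), for i = 0, …, T, on new vertices. For i = 1, …, T, add edges from vᵢ to the tails of the two edges of test i, and from their heads to uᵢ₋₁. Put s₂ = u_T and t₂ = v₀. The blue commodity thus visits the tests in reverse order.

**LEMMA 2.** (a) *Every run with total d is the red part of a (d, 1)-flow in H.*

(b) *Let H be a subgraph of a unit-capacity network whose other edges and nonzero imports meet H only in its terminals. If a flow f in this network dominates a (d, 1)-flow in H, then the red part of f on H is a run with total at least d.*

PROOF. (a) Send the blue unit through all barriers. At a test of p and r, send 1 − p through the test edge of p and the remaining p through that of r. The two loads are 1 and p + r ≤ 1.

(b) For i ≥ 1, let Sᵢ consist of uᵢ, t₁, the ends of all barriers with larger index, and the vertices of all instructions after test i. Let S₀ consist of all vertices of H except v₀. Each Sᵢ contains s₂ but not t₂. Since lanes lead only to later instructions, barrier i is the only edge of H leaving Sᵢ. The dominated blue flow therefore saturates every barrier.

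By conservation, no red flow enters uᵢ for i < T or leaves vᵢ for i > 0. So the red part of f on H is confined to the lanes. It is constant along each lane and conserved at each mix, and the initial lanes carry at least d.

The blue unit leaving vᵢ must continue through the two edges of test i. Their joint capacity is 2, so they carry at most one red unit together. □

A test compares a sum with 1. Since the total is bounded, however, most lanes of a large program hold tiny amounts. We must therefore build a test that works on a tiny scale.

The basic tool is a *step*. It acts on a lane p and a nonempty set R of other lanes, and consists of three instructions: mix R into two lanes r and r′, test p and r, and mix p and r′ into one lane p′. If p and the lanes of R sum to 1 + η, then

$$p'=1+\eta-r\ \ge\ p+\eta. \tag{1}$$

If η ≥ 0 and p + η ≤ 1, equality is attained by r = 1 − p and r′ = η. In a sequence of steps, the next step acts on p′ and {r}, and we continue to call the growing lane p.

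Given an integer n ≥ 1, put

$$M=Q(Qn+n-1)=(Q+1)(Qn-1)+1.$$

**LEMMA 3.** *There is a program of size O(Q²n) that has a run with total 1 + 1/Q and in which every run with total at least 1 + 1/Q ends with one lane of amount 1 − 1/M and Qn + n lanes of amount 1/M.*

PROOF. The program starts with three lanes w, p, r and has three parts.

1. Apply M − 1 steps to p and {r}.
2. Apply Q − 1 steps to w and the set of the other two lanes.
3. Mix all lanes other than w into Qn + n = M/Q + 1 lanes, and test each of them with w.

Consider a run with total d ≥ 1 + 1/Q, and let p + r = 1 + η initially. Then p ≥ η, because r ≤ 1. By (1), part 1 ends with Mη ≤ p ≤ 1. Hence η ≤ 1/M, and so w ≥ d − 1 − 1/M. After part 2,

$$w\ \ge\ Q(d-1)-1/M\ \ge\ 1-1/M.$$

Summing the tests of part 3 gives d − w ≤ (M/Q + 1)(1 − w). Therefore

$$\frac1Q\ \le\ d-1\ \le\ \frac MQ\,(1-w)\ \le\ \frac1Q .$$

It follows that w = 1 − 1/M and that all tests of part 3 are tight, as required.

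For a run with total 1 + 1/Q, start with w = 1/Q − 1/M, p = 1/M, and r = 1, and attain equality in every step. □

At the end of this program, set aside n of the small lanes and call them *units*. The other lanes form the *pool*. The pool has sum 1 + η, where η = (Qn − 1)/M, so that

$$(Q+1)\,\eta=1-1/M. \tag{2}$$

A *fine test* of two lanes x and y outside the pool is the following sequence: mix the pool into two lanes p and r, test x and r, apply Q steps to p and {r}, and test y and p. The two lanes left by the last step form the new pool. No pool lane is ever mixed with a lane outside the pool, so the sum of the pool does not change.

**LEMMA 4.** *A fine test of x and y can be passed if and only if x + y ≤ 1/M.*

PROOF. The first test gives p ≥ x + η. By (1) and (2), the steps end with p ≥ x + 1 − 1/M. The last test then gives x + y ≤ 1/M.

Conversely, if x + y ≤ 1/M, start with p = x + η and r = 1 − x and attain equality in every step. □

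**LEMMA 5.** *For fixed Q, a plain system can be transformed in linear time into a program with a designated lane for each variable, such that the following holds. In every run with total at least 1 + 1/Q, the designated amounts multiplied by M solve the system. Every solution arises in this way from a run with total 1 + 1/Q.*

PROOF. Begin with the program of Lemma 3. Choose n so that there is one unit for each variable and there are three for each equation. In this proof we measure amounts outside the pool in multiples of 1/M. A unit then has amount 1, and a fine test requires a sum of at most 1.

For each variable x, mix a unit into two lanes x and x̄ = 1 − x. These lanes are never consumed. An equation x = 1 is enforced by a fine test of x̄ and a fresh unit. An equation x + y = z is enforced in two parts.

- Mix a fresh unit into three lanes α, β, γ. Apply fine tests to (α, x̄), (β, ȳ), and (γ, z). Then z ≤ 1 − γ = α + β ≤ x + y.
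- Mix one fresh unit into α′ and α″, and another into β′ and β″. Apply fine tests to (α″, x) and (β″, y). Mix α′ and β′ into one lane, and apply a fine test to this lane and z̄. Then x + y ≤ α′ + β′ ≤ z.

If x + y = z, all these tests are passed with α = α′ = x, β = β′ = y, and γ = 1 − z. □

Lemmas 2 and 5 settle the supplies (1 + 1/Q, 1). To reach the prescribed supplies, we divert an exact amount of one commodity around the instance.

**LEMMA 6.** *Let η₁, η₂ ≥ 0, let j ≥ 0 be an integer, and suppose that*

$$\delta=1-\lceil j/2\rceil\eta_1-\lfloor j/2\rfloor\eta_2\ \ge\ 0.$$

*Every tidy instance H can be extended to a tidy instance H′, by O(j + 1) edges that meet H only in its terminals, so that:*

(a) *every (1 + η₁, 1 + η₂ − δ)-flow in H extends to a (1 + η₁, 1 + η₂)-flow in H′;*

(b) *every (1 + η₁, 1 + η₂)-flow in H′ dominates a (1 + η₁, 1 + η₂ − δ)-flow in H.*

PROOF. For j = 0, add an edge from s₂ to t₂.

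For j ≥ 1, create vertex-disjoint edges g₀, …, g_j and further new vertices z₀, …, z_{j−1}. Put z_j = t₂ and z_{j+1} = s₁. Call an index i ∈ {1, …, j} red if j − i is even, and blue otherwise. Add the following edges.

- For red i, add edges from z_{i−1} to the tails of g_{i−1} and gᵢ, and from their heads to z_{i+1}.
- For blue i, add edges from z_{i+1} to the tails of g_{i−1} and gᵢ, and from their heads to z_{i−1}.
- Add a *bypass* edge from s₂ to the tail of g_j, and an edge from the head of g_j to z_j.

If the index 1 is red, the new red source is z₀ and the new blue sink is z₁. Otherwise these roles are exchanged. The terminals t₁ and s₂ are kept. The resulting instance H′ is tidy.

Let θ₀ = 0, and let θᵢ − θ_{i−1} be η₁ for red i and η₂ for blue i. Then 0 ≤ θᵢ ≤ θ_j = 1 − δ.

(a) For each i, send the commodity with the color of i along the edges added for i, with 1 − θ_{i−1} units through g_{i−1} and θᵢ units through gᵢ. Send δ blue units through the bypass and g_j to z_j. Every gᵢ then has load 1, and together with the given flow in H this is the required flow.

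(b) We first check that g_{i−1} and gᵢ separate the source from the sink of the commodity with the color of i. For red i, take the set consisting of z₀, …, zᵢ, the ends of g₀, …, g_{i−2}, and the tails of g_{i−1} and gᵢ. For blue i, take the vertices of H, the vertices zᵢ, …, z_{j+1}, the ends of g_{i+1}, …, g_j, and the same two tails. In each case the set contains the source but not the sink, and only g_{i−1} and gᵢ leave it.

Discard cycles and decompose the flow into simple paths. Let β be the blue amount on the bypass. The pairs {g_{i−1}, gᵢ} of one color are disjoint, and g_j is in no blue pair. Summing the loads of g₀, …, g_j therefore gives j + θ_j + β ≤ j + 1, that is, β ≤ δ.

Because H is tidy, every red path ends with a path from s₁ to t₁ in H. Likewise, every blue path that avoids the bypass begins with a path from s₂ to t₂ in H. These subpaths carry 1 + η₁ red units and at least 1 + η₂ − δ blue units. Scale down the blue ones if necessary. □

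By symmetry, Lemma 6 also holds with the colors exchanged. We say that it *lowers* η₂, or η₁, by δ.

**LEMMA 7.** *Starting from any positive rationals η₁ and η₂, finitely many lowerings make one of them 0 and the other 1/Q for some integer Q ≥ 1.*

PROOF. Suppose that the current values are nonnegative, have a positive sum σ, and are not of the desired form. Name the colors so that η₁ ≥ η₂. Let k ≥ 0 be the largest integer with ρ = 1 − kσ > 0, so that ρ ≤ σ.

If ρ > η₁, take j = 2k + 1 and lower η₂ by ρ − η₁ ≤ η₂. If ρ ≤ η₁, take j = 2k and lower η₁ by ρ. The sum could become zero only if η₂ = 0 and ρ = η₁. In that case η₁ = 1/(k + 1), which was excluded.

Thus the sum decreases and stays positive. Any common denominator of the initial values remains a common denominator, so the process ends. □

We can now assemble the reduction. Apply Lemma 7 to η₁ = η₂ = 1/C − 1, and name the colors so that the final supplies are 1 + 1/Q for red and 1 for blue. Both Q and the sequence of lowerings depend only on C. Given a plain system, build H from the program of Lemma 5. Apply Lemma 6 once for each lowering, starting with the last. This adds O(1) edges.

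Finally, add an edge from the blue sink to the red source and an edge from the red sink to the blue source. By tidiness, the graph is now strongly connected. No simple path from the source of a commodity to its sink uses either new edge.

Every solution of the plain system yields a flow, by Lemmas 5, 2(a), and 6(a). Conversely, every flow dominates one that avoids the last two edges. By Lemma 6(b), it therefore dominates a (1 + 1/Q, 1)-flow in H. By Lemmas 2(b) and 5, its red amounts on the designated lanes, multiplied by M, solve the plain system.

Multiplying all capacities and supplies by C and using Lemma 1 gives Theorem 1(b). For Theorem 1(c), use the plain system with x₀ = 1 and xᵢ + xᵢ = x_{i−1} for i = 1, …, N. In every flow, the lane of x_N carries the red amount 2⁻ᴺC/M.

As a small example, take C = 2/3, so that both scaled supplies are 3/2. One lowering with j = 1 gives the supplies (3/2, 1), and Q = 2. For n = 2 we have M = 10. Lemma 3 produces one lane of amount 9/10 and six of amount 1/10, and the pool holds 13/10. During a fine test of x and y, the lane p is forced up to x + 3/10, x + 6/10, and x + 9/10 in turn. This leaves room 1/10 − x for y.

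## 3. The Algorithm

We turn to Theorem 2 and Theorem 1(a). We use Gale's theorem [7]: for nonnegative capacities and a single commodity with imports b summing to zero, a flow exists if and only if, for every vertex set S, the edges leaving S have total capacity at least b(S) = Σ_{v∈S} b(v).

Consider a single commodity with total supply D and capacities c′ that admit a flow. Let μ(e) be the least value taken on e by any flow. By Gale's theorem,

$$\mu(e)=\max\Big\{0,\ \max_{S:\ e\text{ leaves }S}\Big(b(S)-\sum_{e'\ne e\text{ leaving }S}c'(e')\Big)\Big\}. \tag{3}$$

The *surplus* of a flow f on e is max{f(e) − D/2, 0}. A flow is *lean* if it minimizes the total surplus. Finding a lean flow is a minimum-cost flow problem: split each edge into a part of cost 0 with capacity min{c′(e), D/2} and a part of cost 1 with the remaining capacity.

**LEMMA 8.** *A lean flow has surplus max{μ(e) − D/2, 0} on every edge e.*

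PROOF. No flow has a smaller surplus on any edge, so it suffices to find one flow that attains all these values. Reduce the capacity of each edge e to max{μ(e), D/2} if it is larger, and consider a set S.

If no edge leaving S was reduced, Gale's condition for S still holds. If exactly one was reduced, it holds by (3). If two or more were reduced, they alone have capacity at least D ≥ b(S). Hence the reduced capacities admit a flow. □

The algorithm works in rounds t = 1, 2, …. It treats commodity 1 in odd rounds and commodity 2 in even rounds. Put c₁ = c and a₀ = 0. Round t proceeds as follows.

1. Compute a lean flow φ_t of the current commodity under the capacities c_t. If that commodity admits no flow, stop and report that the network has none. Let a_t be the surplus function of φ_t.
2. If t ≥ 2 and a_t = a_{t−2}, stop and return φ_{t−1} and φ_t.
3. Put c_{t+1}(e) = c(e) − φ_t(e) if a_t(e) > 0, and c_{t+1}(e) = c(e) otherwise.

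**LEMMA 9.** *If C ≥ Δ/2 and the algorithm stops, its answer is correct.*

PROOF. Suppose that a two-commodity flow exists. We claim that its part for the commodity of round t obeys c_t. This is clear for t = 1. If it holds for t, then by Lemma 8 that part is at least φ_t(e) wherever a_t(e) > 0. The other part therefore obeys c_{t+1}. Hence a negative report is correct.

Now suppose that φ_{t−1} and φ_t are returned, and fix an edge e. If a_{t−1}(e) > 0, the definition of c_t gives φ_{t−1}(e) + φ_t(e) ≤ c(e). If a_t(e) > 0, then t ≥ 3 and φ_t(e) = φ_{t−2}(e), and the definition of c_{t−1} gives the same inequality. Otherwise the load of e is at most Δ₁/2 + Δ₂/2 ≤ C. □

The value c_{t+1}(e) is a nonincreasing function of a_t(e), and lowering capacities cannot lower μ. Starting from a₂ ≥ a₀, induction therefore gives a_t ≥ a_{t−2} for all t ≥ 2.

For integral data, all φ_t can be chosen half-integral, by the integrality of minimum-cost flows. The surpluses are bounded by Δ/2, so the algorithm stops. This proves the first assertion of Theorem 2.

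For a round t ≥ 2 in which the algorithm does not stop, let m_t be the largest value of a_t(e) over the edges with a_t(e) > a_{t−2}(e).

**LEMMA 10.** *If the algorithm does not stop in round t ≥ 3, then m_t ≤ m_{t−1} − (C − Δ/2).*

PROOF. Let round t treat commodity i, and let e attain m_t. By Lemma 8 and (3), e leaves a set S such that φ_t(e) equals bᵢ(S) minus the capacity under c_t of the other edges leaving S.

Since φ_{t−2}(e) < φ_t(e), one of these other edges, say e′, has c_t(e′) < c_{t−2}(e′). Thus a_{t−1}(e′) > a_{t−3}(e′), and

$$c_t(e')\ \ge\ C-\Delta_{3-i}/2-m_{t-1}.$$

Combining this with m_t + Δᵢ/2 = φ_t(e) ≤ Δᵢ − c_t(e′) proves the lemma. □

Let C ≥ (1/2 + ε)Δ. Every round t ≥ 2 in which the algorithm does not stop satisfies 0 < m_t ≤ Δ/2 − (t − 2)εΔ. There are consequently at most 3 + 1/(2ε) rounds, which completes the proof of Theorem 2.

For Theorem 1(a), take ε = (C − 1)/2 and multiply all data by twice the denominator of C. The number of rounds is constant. Each round is an integral minimum-cost flow problem with one source, one sink, constant supply, and costs 0 and 1. It is solved by a constant number of shortest-path augmentations. Each augmentation takes linear time with the bucket implementation of Dijkstra's algorithm on reduced costs [1], because the reduced distance to the sink is an integer between 0 and |V|.

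## 4. One and Three Commodities

It remains to prove Theorem 3.

For part (a), we first remove the capacities in the standard way [1]. Replace every edge e = (u, v) by a new vertex w_e with import −c(e) and two edges (u, w_e) and (v, w_e), and add c(e) to the import of v. A value f(e) corresponds to the values f(e) and c(e) − f(e) on the two new edges. Let D be the new total supply.

Add vertices x and y with imports C = D/ε and −C. Add the edge (x, y), and edges (z, x) and (y, z) for every other vertex z. Give all edges capacity C. The graph is strongly connected, and Δ = (1 + ε)C, so C ≥ (1 − ε)Δ.

The supply of x saturates (x, y), so no flow enters x or leaves y. The remaining capacities impose no restriction, since C ≥ D ≥ c(e) for every original edge e. This proves part (a).

For part (b), we first encode a plain system in an acyclic network with two commodities. Use the instructions in the proof of Lemma 5, but omit the program of Lemma 3, start directly with n lanes, and replace fine tests by ordinary tests. In the corresponding instance give red the supply n, which forces every initial lane to hold 1.

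Delete the barriers and the vertices u_T and v₀. For i = 1, …, T, give vᵢ the blue import 1 and u_{i−1} the blue import −1. Red is again confined to the lanes, and each test must again carry a blue unit. The network is therefore feasible exactly when the system is solvable, and its flows give solutions. It is acyclic and has unit capacities. Let D be its total supply.

Number its edges e₁, …, e_m so that, at every vertex, the entering edges have larger numbers than the leaving edges. Create a path

$$y_0,\ x_1,\ y_1,\ \dots,\ x_m,\ y_m,\ x_{m+1}$$

on new vertices, and replace each eᵢ = (u, v) by the edges (u, xᵢ) and (yᵢ, v). Add edges to y₀ from all other vertices and from x_{m+1} to all other vertices. The graph is now strongly connected.

Give every edge the capacity C = ⌈(m + D)/ε⌉. A third commodity has import C at y₀ and −C at x_{m+1}. For 1 ≤ i ≤ m, it has import −1 at xᵢ and 1 at yᵢ. Then Δ = C + m + D ≤ (1 + ε)C.

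For 0 ≤ i ≤ m, let Wᵢ consist of the vertices of the new path up to yᵢ and the original heads of e₁, …, eᵢ. By the numbering, only (yᵢ, x_{i+1}) leaves Wᵢ. The third commodity has total import C in Wᵢ, so it saturates this edge. Similarly, for i ≥ 1, only (xᵢ, yᵢ) leaves W_{i−1} ∪ {xᵢ}, and the third commodity puts at least C − 1 on it. Routing that commodity along the new path attains all these values.

The first two commodities can therefore neither leave y₀ nor reach x_{m+1}. They are confined to the paths u, xᵢ, yᵢ, v that replace the original edges, and each such path has one unit of capacity left for them. Their possible flows are exactly those of the acyclic network. Together with Lemma 1, this proves part (b).

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice-Hall, Englewood Cliffs, NJ, 1993.

[2] S. Akhoondian Amiri, S. Kreutzer, D. Marx, and R. Rabinovich, Routing with congestion in acyclic digraphs, arXiv:1605.01866, 2016.

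[3] M. Bentert, D. Cavallaro, A. Heindl, K. Kawarabayashi, S. Kreutzer, and J. Schröder, The directed disjoint paths problem with congestion, in *Proc. ACM–SIAM Symposium on Discrete Algorithms* (*SODA* 2026). arXiv:2507.12096.

[4] M. Ding, R. Kyng, and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587, 2022.

[5] T. Erlebach and T. Hagerup, Routing flow through a strongly connected graph, *Algorithmica*, **32** (2002), 467–473.

[6] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, *Theoret. Comput. Sci.*, **10** (1980), 111–121.

[7] D. Gale, A theorem on flows in networks, *Pacific J. Math.*, **7** (1957), 1073–1082.

[8] A. V. Goldberg and S. Rao, Beyond the flow decomposition barrier, *J. Assoc. Comput. Mach.*, **45** (1998), 783–797.

[9] B. Haeupler and R. E. Tarjan, Finding a feasible flow in a strongly connected network, arXiv:0711.2710, 2007.

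[10] A. Itai, Two-commodity flow, *J. Assoc. Comput. Mach.*, **25** (1978), 596–611.
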